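# Poisson/gamma random field posteriors can have long-range order

Claude

*Autonomous unpublished manuscript*

## Summary

In the Poisson/gamma model of Wolpert & Ickstadt (1998) the intensity of a point pattern is a gamma random field smoothed by a kernel. With a Gaussian kernel, prior correlations vanish rapidly with distance. Posterior correlations need not vanish at all. For every fixed shape, scale and kernel width, a periodic planar pattern of distinct points is constructed whose posterior, on arbitrarily large toroidal plots, is divided between two intensity surfaces. Intensities at suitable locations arbitrarily far apart are then almost perfectly correlated. One additional point changes the posterior mean at arbitrarily distant locations by a proportion bounded away from zero, and data augmentation needs a number of iterations exponential in the side of the plot. The patterns are dense and specially designed. If the gamma field is replaced by a grid of gamma variables with common shape greater than one, no pattern of bounded density produces such order.

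*Some key words*: Cox process; Data augmentation; Gamma process; Nonparametric maximum likelihood; Peierls argument; Phase transition.

## 1. Introduction

Given a mapped point pattern, we expect the estimated intensity at one place to be governed by the points seen near it. Buffer zones, the analysis of large regions in pieces and the use of local updates in simulation all rest on this expectation. In this paper we ask whether the Poisson/gamma model of Wolpert & Ickstadt (1998) guarantees it.

There are reasons to think so. The prior intensity is a moving average of independent increments, and the likelihood is log-concave in those increments. In their analysis of hickory trees, Wolpert & Ickstadt interpret the width of their Gaussian kernel as the range of spatial interaction. Nevertheless we show that, for any fixed parameter values, there is a periodic pattern of trees for which posterior dependence has unlimited range.

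Conditioning is known to create phase transitions in other settings. This is the mechanism behind the non-Gibbsian lattice measures of van Enter, Fernández & Sokal (1993), and Rebeschini & van Handel (2015) exhibit it for hidden binary fields whose observations have a sign symmetry. For cluster and shot-noise processes, Baddeley, van Lieshout & Møller (1996) and Møller (2003) establish Markov properties, but these do not bound the range of posterior dependence. On the computational side, Sontag & Roy (2011) show that sampling mixture weights is NP-hard when the components may be designed and the Dirichlet parameters are extremely small. Tosh & Dasgupta (2014) give slowly mixing examples for finite Gaussian mixtures. We know of no earlier proof of a posterior phase transition for a shot-noise Cox process. Here the kernel is Gaussian, the prior is homogeneous with arbitrary parameters, and the density of points stays fixed as the plot grows.

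Two ingredients are borrowed. The first is the geometry of mixture likelihoods (Lindsay, 1983). Soloff, Guntuboyina & Sen (2025) observed, with three data points, that the maximum likelihood mixing distribution of a planar Gaussian mixture need not be unique. We construct an infinite pattern with a single such ambiguity, shared by the whole plane. The second is the contour argument of Peierls (1936), with Dobrushin's (1968) device of translating the interior of a contour. Dobrushin & Zahradník (1986) developed contour methods for continuous spins. Our spins are unbounded measures and their interaction has infinite range, so we prove the required estimates directly.

Section 2 states the results. The pattern is constructed in § 3, the contour estimate is given in § 4, and limitations are discussed in § 5. The longer proofs are collected in the Appendix.

## 2. The model and its posterior

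### 2·1. *The Poisson/gamma model*

Let the plot $\mathcal X$ be a square with opposite sides identified, and regard measures on $\mathcal X$ as periodic measures on $\mathbb R^2$. For fixed $\alpha,\beta,\rho>0$ put $k(x)=(\pi\rho^2)^{-1}\exp(-\|x\|^2/\rho^2)$ and let

$$
\Gamma(ds)\sim \mathrm{Ga}(\alpha\,ds,\beta^{-1}),\qquad \Lambda(x)=\int_{\mathbb R^2}k(x-s)\Gamma(ds),\qquad N(dx)\mid\Gamma\sim\mathrm{Po}\{\Lambda(x)\,dx\}.
$$

Here $\mathrm{Ga}\{\alpha\,ds,\beta(s)^{-1}\}$ is the law of the atomic measure on $\mathcal X$ whose masses $v$ and locations $s$ form a Poisson process with intensity $\alpha v^{-1}e^{-v\beta(s)}dv\,ds$. This is the model of § 3·2 of Wolpert & Ickstadt (1998), with a toroidal edge correction and fixed parameters. Given trees at points $x_j$, the posterior law of $\Gamma$ has density proportional to $\prod_j\Lambda(x_j)$ with respect to $\mathrm{Ga}\{\alpha\,ds,(\beta+1)^{-1}\}$.

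### 2·2. *Long-range order*

Let the plot consist of $L\times L$ square cells of side $h$, indexed by $z\in(\mathbb Z/L\mathbb Z)^2$.

**Theorem 1.** *Fix $\alpha,\beta,\rho>0$, and fix $h$ with $h/\rho$ sufficiently small. There are an even integer $b$, a constant $C$ and two distinct positive analytic functions $\mu^+,\mu^-$, interchanged by translation through $(h,0)$ or $(0,h)$, for which the following holds.*

*For every sufficiently large $n$ there is a pattern of distinct trees, with period $h$ in each coordinate and at most $Cn$ trees per cell, such that for every multiple $L$ of $b$:*

(i) *there is a sign $S=S(\Gamma)$, taking each value with posterior probability $\frac12$, with*

$$
\sup_{x\in\mathcal X}E\big[\{\Lambda(x)/n-\mu^S(x)\}^2\mid N\big]\le Cn^{-1/100};
$$

(ii) *there are signs $\sigma_z$, each determined by the restriction of $\Gamma$ to cell $z$, whose average $\bar\sigma$ satisfies*

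$$
\mathrm{pr}(S\bar\sigma\le\tfrac12\mid N)\le2e^{-L/(5b)}.
$$

Neither the pattern nor the bound in (i) depends on $L$. Thus a single random sign selects the intensity surface throughout a plot of any size.

**Corollary 1.** *In Theorem 1 fix $x$ with $\mu^+(x)\ne\mu^-(x)$, and put $x'=x+hz$. As $n\to\infty$, uniformly in $L$ and $z$,*

$$
\mathrm{corr}\{\Lambda(x),\Lambda(x')\mid N\}\to(-1)^{z_1+z_2},
$$

$$
\frac{E\{\Lambda(x')\mid N+\delta_x\}}{E\{\Lambda(x')\mid N\}}\to1+(-1)^{z_1+z_2}\left\{\frac{\mu^+(x)-\mu^-(x)}{\mu^+(x)+\mu^-(x)}\right\}^2 .
$$

*Proof.* Part (i) gives the limiting first and second moments, and an extra tree at $x$ reweights the posterior by $\Lambda(x)$. □

For one sufficiently large $n$, therefore, a single tree has an effect that does not diminish with distance. The posterior mean intensity is also the Papangelou conditional intensity of $N$. So conditional intensities of finite range cannot approximate it uniformly in the plot size over patterns with bounded cell counts.

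**Corollary 2.** *In Theorem 1 consider a sampler for $\Gamma$ and any auxiliary variables, each update of which preserves the joint posterior and alters $\Gamma$ in at most half the cells. If it starts from the posterior conditioned on $S=+$, its total variation distance from the posterior after $t$ updates is at least $\frac12-4(t+1)e^{-L/(5b)}$.*

*Proof.* An update changes $\bar\sigma$ by at most one, so $S$ cannot change without a visit to the event in (ii). At each time the sampler's law is at most twice the posterior. □

This covers the data augmentation scheme of Wolpert & Ickstadt (1998, § 4·3), with fixed parameters and no truncation. Drawing the augmentation points leaves $\Gamma$ unchanged. Given those points $\Gamma$ has independent increments, so it can be redrawn one half of the plot at a time. Additional moves that relocate, split or merge individual atoms are covered too.

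### 2·3. *The discrete case*

Discretising the gamma field can remove the phenomenon.

**Proposition 1.** *Replace $\alpha\,ds$ by a finite sum $\sum_l\alpha_l\delta_{s_l}$ with every $\alpha_l\ge\alpha_0>1$. For any pattern, any $x$ and any numbers $|c_z|\le1$,*

$$
\mathrm{var}\Big\{L^{-2}\sum_zc_z\Lambda(x+hz)^{1/2}\,\Big|\,N\Big\}\le\frac{C\{N(\mathcal X)+\sum_l\alpha_l\}}{(\alpha_0-1)L^4},
$$

*where $C$ depends only on $h$ and $\rho$.*

For a fixed grid and patterns of bounded density this variance is $O(L^{-2})$. In Theorem 1, with $c_z=(-1)^{z_1+z_2}$ and $x$ as in Corollary 1, it is at least a positive multiple of $n$, uniformly in $L$. When $\alpha\rho^2$ is large, a grid much finer than the kernel can still have shapes above one, so even a fine discretisation can change the posterior qualitatively.

## 3. The pattern

### 3·1. *Two fields that fit equally well*

From now on take $h$ as the unit of length, so that $q=\exp(-\pi^2\rho^2)$ is small. Cell $z$ is $z+[-\frac12,\frac12)^2$, and $|z-z'|$ denotes graph distance in the lattice of cells. Positive constants $c,C$ may change from line to line. They depend on $\alpha,\beta,\rho$ but never on $n$, $L$ or $b$. We take $n$ large in terms of these constants and $b$.

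The diagonals of cell $z$ cut it into four triangles. Each triangle $\Delta_a$ contains one of the four *sites* $a=z\pm(\frac14,0)$, $z\pm(0,\frac14)$. Sites are *neighbours*, written $a\sim a'$, if their triangles share an edge. Give the first two sites the sign $\chi(a)=(-1)^{z_1+z_2}$ and the other two the opposite sign, and put

$$
G^\pm=\sum_{\chi(a)=\pm1}\delta_a,\qquad\lambda^\pm=k*G^\pm .
$$

The functions $\lambda^\pm$ are distinct, since the Fourier transform of $k$ has no zeros.

Unit translations interchange $G^+$ and $G^-$. So do reflections in the lines $x_1\pm x_2\in\mathbb Z$, $x_1\in\mathbb Z+\frac12$ and $x_2\in\mathbb Z+\frac12$. Hence neighbours have opposite signs, and $\lambda^+=\lambda^-$ on all these lines.

We plant trees near fourteen *stations* $o_i$ per cell, all on these lines. The stations of types $l=1,2,3$ are the four points $z+(\pm l/8,\pm l/8)$. Those of type 4 are $z-(\frac12,0)$ and $z-(0,\frac12)$. Write $\lambda_i=\lambda^\pm(o_i)$.

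The first lemma will make multiples of $G^+$ and $G^-$ best fits to the data, apart from rounding.

**Lemma 1.** *For sufficiently small $q$ there are weights $\omega_i>0$, depending only on type, such that $D(s)=\sum_i\omega_ik(o_i-s)$ attains its maximum $D_*$ exactly at the sites. Moreover $U=D_*-D$ satisfies $c\|s-a\|^2\le U(s)\le C\|s-a\|^2$ on $\Delta_a$.*

The second shows that multiples of $G^+-G^-$ are the only bounded changes of mass at the sites that the stations cannot detect.

**Lemma 2.** *For each $a\sim a'$ there are coefficients with $|c_i|\le Ce^{-c\|o_i-a\|}$ such that, for every bounded array $u$ on the sites of the plane,*

$$
u_a+u_{a'}=\sum_ic_if(o_i),\qquad\text{where}\quad f(x)=\sum_{a''}u_{a''}k(x-a'').
$$

### 3·2. *The posterior as a Gibbs distribution*

Plant $N_i=\lfloor n\omega_i\lambda_i\rfloor-1$ distinct trees within distance $n^{-2}$ of station $i$, using the same arrangement in every cell. A tree $j$ is assigned to the cell of its station $i(j)$. Define

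$$
G=\frac{\beta+1}{nD_*}\Gamma,\qquad\mu^\pm=\frac{D_*}{\beta+1}\lambda^\pm,\qquad t_j=\frac{(k*G)(x_j)}{\lambda_{i(j)}} .
$$

The posterior of $G$ has density proportional to $\prod t_j$ with respect to a gamma field of inverse scale $nD_*$. Also $\sum t_j=\int_{\mathcal X}(nD-V)\,dG$, where

$$
V(s)=\sum_i(n\omega_i\lambda_i-N_i)\,k(o_i-s)/\lambda_i+O(n^{-1}).
$$

The function $V$ has period one and satisfies $c\le V\le C$. Put $\phi(t)=t-1-\log t$. By exponential tilting, the posterior of $G$ has density proportional to $e^{-H}$ with respect to $P_0$, where

$$
P_0=\mathrm{Ga}\{\alpha\,ds,(\tfrac12nU+V)^{-1}\},\qquad H=\sum_zH_z,\qquad H_z=\sum_{j\in z}\phi(t_j)+\frac n2\int_zU\,dG. \tag{3·1}
$$

Under $P_0$ the cells are independent and identically distributed. We call $H_z\ge0$ the energy of cell $z$, and write $H_A$ for its sum over a region $A$.

The energy controls the local form of $G$. Put

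$$
m_a=G(\Delta_a),\qquad r_a=\int_{\Delta_a}\|s-a\|\,G(ds),\qquad\psi(t)=(1+t^2)^{1/2}-1,
$$

$$
\ell_z=n\sum_{a\in z}\Big\{\psi(r_a)+\sum_{a'\sim a}\psi(m_a+m_{a'}-1)\Big\}.
$$

**Lemma 3.** *There is $\kappa>0$ such that, with $\bar H_z=\sum_{z'}e^{-\kappa|z-z'|}H_{z'}$,*

$$
G(z)\le C(1+H_z/n),\qquad\ell_z\le C(1+\bar H_z).
$$

Every convex combination of $G^+$ and $G^-$ has negligible energy per cell. The prior favours the two extremes, which need half as many atoms. To quantify this, divide the sites of each cell into two fixed *pairs* of neighbours, and call a pair *mixed* if both its masses exceed $n^{-1/2}$. Measure distance from $G^\sigma$ by

$$
d_z^\sigma(G)=\sum_{a\in z}\{|m_a-G^\sigma(\Delta_a)|+r_a\}.
$$

**Lemma 4.** *Fix $c_1>0$, and for a pair $(a,a')$ put $Y=\exp\{-c_1n\psi(m_a+m_{a'}-1)\}$. With $C$ depending also on $c_1$,*

$$
E_0(Y)\le Cn^{-3/2}\log n,\qquad E_0(Y;\text{the pair is mixed})\le Cn^{-2}\log^2n.
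$$

*For some constant $C_1$ and either sign $\sigma$, the event*

$$
\mathcal N_z^\sigma=\Big\{d_z^\sigma\le C_1n^{-1/2},\ n\int_zU\,dG\le C_1\Big\}
$$

*has $P_0$-probability at least $cn^{-3}$.*

## 4. The contour estimate

Group the cells into $b\times b$ *blocks*, and put $M=L/b$. A square of $l\times l$ blocks, $1\le l\le M$, is *heavy* if its energy exceeds $l^2\log n$. A block is *bad* if it lies in a heavy square or contains a mixed pair. Otherwise the block and its cells are *good*.

Allowing heavy squares of all sizes accommodates the infinite range of the kernel. The cells within distance $R$ of a good block $B$ have total energy at most $C(1+R)^2\log n$. Since $\sum_{z\in B}e^{-\kappa|z-z'|}\le Ce^{-\kappa\,\mathrm{dist}(z',B)/2}$, it follows that

$$
H_{z'}\le C\{1+\mathrm{dist}(z',B)\}^2\log n,\qquad\sum_{z\in B}\bar H_z\le C\log n. \tag{4·1}
$$

Let $\sigma_z$ be the sign of $\sum_{a\in z}\chi(a)m_a$, which is almost surely nonzero. Put $\eta_z=\{(1+\bar H_z)/n\}^{1/2}$. For good cells, $\eta_z^2\le Cn^{-1}\log n$.

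**Lemma 5.** *If $z$ is good, then $d_{z'}^{\sigma_z}(G)\le Ce^{C|z'-z|}\eta_z$ for every $z'$. In particular, there is a constant $c_0>0$ such that $\sigma_{z'}=\sigma_z$ whenever $|z'-z|\le c_0\log n$.*

A *contour* is a maximal connected set of bad blocks, where blocks touching at a corner count as adjacent. An edge of the lattice of cells is *broken* if $\sigma$ differs at its ends. By Lemma 5 each broken edge lies inside a contour. A union $\mathcal W$ of contours is *removable* if some function $\epsilon_z=\pm1$ changes sign across exactly the broken edges in $\mathcal W$.

**Lemma 6.** *There is an even $b$ such that, for all sufficiently large $n$, all $M$ and every set $\mathcal W$ of $K\ge1$ blocks,*

$$
E\{e^{H_{\mathcal W}/4};\ \mathcal W\text{ is a removable union of contours}\mid N\}\le n^{-K/50}.
$$

Theorem 1 follows from this estimate by counting contours.

## 5. Discussion

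The kernel width limits prior dependence, but places no general limit on posterior dependence. In our pattern the likelihood forces neighbouring sources to share a nearly fixed total mass, and the gamma prior gives nearly all of that mass to one of them. These local choices then propagate across the plot. Increasing $\alpha$ does not prevent this, since Theorem 1 holds for every $\alpha$.

The result concerns what the model can guarantee over all patterns. Our patterns are exactly periodic, and the proof needs a very large $n$, which we have not tried to reduce. Nothing is claimed about typical draws from the model or about the hickory data. We have also not treated plots with edges, a prior distribution on $(\alpha,\beta,\rho)$, or discrete models with shapes at most one.

## Appendix

### *Proofs*

*Proof of Proposition 1.* For a density $e^{-\Omega}$ on an open convex set, with $\nabla^2\Omega$ positive definite, the inequality of Brascamp & Lieb (1976) states that $\mathrm{var}(f)\le E\{\nabla f^{\mathrm T}(\nabla^2\Omega)^{-1}\nabla f\}$; see also Bobkov & Ledoux (2000). The likelihood is log-concave in the masses $\gamma_l$, so the posterior has $\nabla^2\Omega\ge\mathrm{diag}\{(\alpha_0-1)/\gamma_l^2\}$.

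Take $f=\sum_zc_z\Lambda(x+hz)^{1/2}$, and let $k_{zl}$ be the coefficient of $\gamma_l$ in $\Lambda(x+hz)$. Since $\Lambda(x+hz)\ge k_{zl}\gamma_l$,

$$
|\gamma_l\,\partial f/\partial\gamma_l|\le\tfrac12\sum_z(k_{zl}\gamma_l)^{1/2}\le C\gamma_l^{1/2}.
$$

Finally, $E(\sum\gamma_l\mid N)=\{N(\mathcal X)+\sum\alpha_l\}/(\beta+1)$. □

*Proof of Lemma 1.* Index the weights by type. Poisson summation gives $D(s)=\sum_{\xi\in\mathbb Z^2}\hat\omega(\xi)q^{\|\xi\|^2}e^{2\pi\mathrm i\xi\cdot s}$, where $\hat\omega$ has the symmetries of the square and

$$
\hat\omega(1,0)=2^{3/2}(\omega_1-\omega_3),\quad\hat\omega(1,1)=2(\omega_1+\omega_3-\omega_4),\quad\hat\omega(2,0)=2\omega_4-4\omega_2.
$$

For $|\gamma|\le1$ choose

$$
\omega_2=\tfrac54,\quad\omega_4=2,\quad\omega_1+\omega_3=2-\tfrac32q^2,\quad2^{3/2}(\omega_1-\omega_3)=(6+\gamma)q^3.
$$

These weights are positive for small $q$. Writing $X_l=\cos2\pi s_l$, we obtain

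$$
D=\mathrm{const}-4q^4\{F-\tfrac12\gamma(X_1+X_2)+O(q)\},\qquad F=(X_1+X_2-1)^2+(1-X_1)(1-X_2).
$$

The remainder and its first two derivatives are $O(q)$ uniformly in $s$ and $\gamma$.

The function $F$ is nonnegative and vanishes exactly at the sites. Its Hessian at $(\frac14,0)$ is $\mathrm{diag}(8\pi^2,4\pi^2)$. At that point $\partial_2D=0$ by symmetry, while $\partial_1D=-4q^4\{\pi\gamma+O(q)\}$. By continuity some $\gamma=O(q)$ makes $\partial_1D$ vanish. All sites are then critical points, with a common value by symmetry. The function in braces tends to $F$ with two derivatives as $q\to0$, and both assertions follow. □

*Proof of Lemma 2.* Call a linear functional of $u$ *recoverable* if it is a combination of the $f(o_i)$ with exponentially decaying coefficients. Recoverability is preserved by the symmetries of the stations. It is also preserved by summing, with exponentially decaying coefficients, translates of finitely many recoverable functionals.

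Use the coordinates $(p,v)=(x_1+x_2,x_1-x_2)$. Up to a constant factor, which we omit, $k=g(p)g(v)$ with $g(t)=\exp\{-t^2/(2\rho^2)\}$. The sites form two grids,

$$
\mathcal A_0=(2\mathbb Z\pm\tfrac14)^2,\qquad\mathcal A_1=\mathcal A_0+(1,1).
$$

With $P=\frac14+\frac12\mathbb Z$, the stations include $P\times\mathbb Z$ and $\mathbb Z\times P$.

First write $f(p,v)=\sum_{p'\in P}g(p-p')f_{p'}(v)$, where $f_{p'}(v)=\sum_{v'}u_{(p',v')}g(v-v')$. The symbol $\sum_lg(l/2)\zeta^l$ is analytic near the unit circle and, by Poisson summation, positive on it. Its reciprocal therefore has exponentially decaying coefficients. Hence $f_{p'}(v)$ is recoverable for every integer $v$.

Next fix $p'=\frac14$, and let $u_l^\pm$ be the value of $u$ at $v'=2l\pm\frac14$. For $\iota=0,1$, the sequence $f_{p'}(2l+\iota)$ is the sum of convolutions of $u^+$ and $u^-$ with symbols

$$
A_\iota^\pm(\zeta)=\sum_lg(2l+\iota\mp\tfrac14)\zeta^l.
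$$

Put $g_*=g^{1/2}$ and $\vartheta(t)=\sum_lg_*(t+4l)$. The identity $g(s)g(t)=g_*(s+t)g_*(s-t)$ gives

$$
J:=A_0^+A_1^--A_0^-A_1^+=\{\vartheta(\tfrac32)-\vartheta(\tfrac12)\}\sum_m(-1)^mg_*(2m+1)\zeta^m.
$$

The first factor is nonzero, because a wrapped normal density decreases strictly from its mode to the antipode. By Jacobi's triple product the sum is a positive multiple of

$$
\prod_{l\ge1}(1-Q^l\zeta)(1-Q^{l-1}\zeta^{-1}),\qquad Q=e^{-2/\rho^2}.
$$

So the only zero of $J$ on the unit circle is a simple zero at $\zeta=1$. For $\nu=0,1$ we have the identity

$$
(1,\zeta^{-\nu})=\frac{A_1^--\zeta^{-\nu}A_1^+}{J}(A_0^+,A_0^-)-\frac{A_0^--\zeta^{-\nu}A_0^+}{J}(A_1^+,A_1^-).
$$

Since $A_\iota^+(1)=A_\iota^-(1)$, both quotients are analytic near the circle. Thus $u_l^++u_l^-$ and $u_l^++u_{l+1}^-$ are recoverable.

Put $\hat u_a=\chi(a)u_a$. By symmetry, we have recovered the difference of $\hat u$ between consecutive sites in any row or column of either grid. This includes all neighbours in a common cell.

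Up to symmetry, the remaining neighbours are $a_0=(\frac14,\frac14)$ and $a_1=(\frac34,\frac34)$. Their midpoint $o$ is a station of type 4. Telescoping along each grid gives

$$
f(o)=K_0\hat u_{a_0}+K_1\hat u_{a_1}+\text{a recoverable functional},\qquad K_\iota=\sum_{a\in\mathcal A_\iota}\chi(a)k(o-a).
$$

Reflection in the cell side through $o$ shows that $K_1=-K_0$. Also

$$
K_0=\Big[\sum_l\{g(2l+\tfrac14)-g(2l+\tfrac34)\}\Big]^2>0.
$$

Hence $\hat u_{a_0}-\hat u_{a_1}=u_{a_0}+u_{a_1}$ is recoverable. □

*Proof of Lemma 3.* The function $\psi$ is even, convex and comparable to $\min(t^2,|t|)$, and $\phi(t)\ge c\psi(t-1)$. By Jensen's inequality,

$$
\psi\Big(\sum c_lv_l\Big)\le C\sum|c_l|\psi(v_l) \tag{A·1}
$$

whenever $\sum|c_l|$ is bounded by a constant.

Each station $i$ in cell $z$ has a tree $j$ with $\phi(t_j)\le CH_z/n$. As $G(z)\le Ct_j\le C\{1+\phi(t_j)\}$, the first assertion follows. The Cauchy–Schwarz inequality and Lemma 1 then give $r_a^2\le C(1+H_z/n)H_z/n$ for $a\in z$. Hence $n\psi(r_a)\le CH_z$.

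Take $u_a=m_a-\frac12$ in Lemma 2. Since $\frac12\sum_ak(o_i-a)=\lambda_i$,

$$
|f(o_i)-\lambda_i(t_j-1)|\le C\sum_{z'}e^{-c|z-z'|^2}\Big\{\sum_{a\in z'}r_a+n^{-2}G(z')\Big\}.
$$

By (A·1), $n\psi\{f(o_i)\}\le C(1+\sum_{z'}e^{-c|z-z'|^2}H_{z'})$. Lemma 2 and a second use of (A·1) give $n\psi(m_a+m_{a'}-1)\le C(1+\bar H_z)$ for $a\in z$ and $a'\sim a$, provided $\kappa$ is small enough. □

*Proof of Lemma 4.* Under $P_0$ the $m_a$ are independent. By Lemma 1 the Lévy density of $m_a$ satisfies

$$
v\nu(v)=\alpha\int_{\Delta_a}e^{-v(nU/2+V)}ds\le C\min\{1,(nv)^{-1}\}.
$$

Its probability density $p$ obeys the size-biasing identity $tp(t)=\int_0^tv\nu(v)p(t-v)\,dv$. This first gives $p(t)\le C/t$. Splitting the integral at $v=\frac18$ then gives $p(t)\le Cn^{-1}\log n$ for $t\ge\frac14$. Also, for $t=n^{-1/2}$,

$$
P_0(m_a>t)\le\int_t^\infty\nu(v)\,dv+t^{-1}\int_0^tv\nu(v)\,dv\le Cn^{-1/2}\log n.
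$$

If both masses of a pair are below $\frac14$, then $Y\le e^{-cn}$. Otherwise integrate first over a mass that is at least $\frac14$, using the density bound and $\int e^{-c_1n\psi(t)}dt\le Cn^{-1/2}$. For a mixed pair apply the tail bound to the other mass. This proves both upper bounds.

For each of the two sites $a\in z$ of sign $\sigma$, the number of atoms with $|v-1|\le n^{-1/2}$ and $\|s-a\|\le n^{-1/2}$ is Poisson with mean of exact order $n^{-3/2}$. Require exactly one such atom at each site.

Independently, the remaining atoms in the cell have total mass at most $C/n$ with probability at least $\frac12$. Indeed $nG$ is stochastically dominated by $\mathrm{Ga}(\alpha\,ds,2/U)$, which has finite mass on a cell because $\int_z\log(1+2/U)\,ds<\infty$. Together these events imply $\mathcal N_z^\sigma$. □

*Proof of Lemma 5.* We have $\bar H_{z'}\le e^{\kappa|z'-z|}\bar H_z$ and $\eta_z\le1$. By Lemma 3, for $a\in z'$ and $a'\sim a$, both $r_a$ and $|m_a+m_{a'}-1|$ are at most $Ce^{\kappa|z'-z|}\eta_z$.

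Cell $z$ has a site $a_0$ with $m_{a_0}\le n^{-1/2}$. Put $\sigma=-\chi(a_0)$. The masses of $G^\sigma$ at neighbours sum to one, so summing along a shortest path of neighbours from $a_0$ gives the asserted bound for $d_{z'}^\sigma$. For small $c_0$ this bound is less than one whenever $|z'-z|\le c_0\log n$, which forces $\sigma_{z'}=\sigma$. □

*Proof of Lemma 6.* Suppose that $G$ lies in the stated event, with associated function $\epsilon$, and put $\tau_z=\sigma_z\epsilon_z$. Take $b\ge4$.

*Step* 1: *Choosing a cut.* Let $W_r$ consist of the cells within distance $r$ of $\mathcal W$. Those in $W_b\setminus\mathcal W$ lie in at most $8K$ blocks, all good. By (4·1) there is $r\in\{2,\ldots,b-1\}$ such that $\partial=W_r\setminus W_{r-1}$ satisfies

$$
\sum_{z\in\partial}\bar H_z\le CKb^{-1}\log n. \tag{A·2}
$$

Put $W=W_r$, so that $|W|\le9b^2K$, and put $\Xi=K(b^2+b^{-1}\log n)$.

The function $\epsilon$ is constant on each of the at most $4K$ components of the complement of $\mathcal W$. The function $\tau$ changes sign only inside other contours, so it is constant on each of the at most $K$ components of $W_b$. Call $r$ together with these constant values the *plan*. There are at most $b2^{5K}$ plans, and we fix one.

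*Step* 2: *Modifying the field.* Leave in place each cell outside $W$ with $\epsilon=+$. Translate the contents of each cell outside $W$ with $\epsilon=-$ through $(1,0)$. No cells collide, since adjacent cells outside $\mathcal W$ have equal $\epsilon$. The set $\tilde W$ of cells left vacant satisfies

$$
|\tilde W|=|W|,\qquad W_{r-1}\subset\tilde W\subset W_{r+1}.
$$

Fill each $y\in\tilde W$ with any configuration in $\mathcal N_y^{\tau_y}$, and call the resulting field $\tilde G$.

Write $G_{(+)}=G$, and $G_{(-)}$ for the translate of $G$ through $(1,0)$. On each cell $y\notin\tilde W$ the field $\tilde G$ equals $G_{(\epsilon_y)}$. For $z\in\partial$ and all $z'$ we claim that

$$
d_{z'}^{\tau_z}(G_{(\epsilon_z)})+d_{z'}^{\tau_z}(\tilde G)\le Ce^{C|z'-z|}\eta_z. \tag{A·3}
$$

The first term is bounded by Lemma 5, since translation interchanges $G^\pm$. Within distance $c_0\log n$ of $z$ both $\sigma$ and $\epsilon$ are constant. There each cell of $\tilde G$ either agrees with $G_{(\epsilon_z)}$ or is a filling of sign $\tau_z$, which bounds the second term. At greater distances Lemma 5 gives $d_{z'}^{\tau_z}(\tilde G)\le C\{1+\tilde G(z')\}\le Ce^{C|z'-z|}$, while $\eta_z^{-1}\le n^{1/2}\le e^{C|z'-z|}$. This proves (A·3).

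*Step* 3: *The energy of the modified field.* For any field $G'$, any sign $\sigma$ and any $x$ within distance one of cell $y$,

$$
\Big|\int_{z'}k(x-s)(G'-G^\sigma)(ds)\Big|\le Ce^{-c|z'-y|^2}d_{z'}^\sigma(G'), \tag{A·4}
$$

where the integral includes all periodic copies of $z'$.

Given $y$, let $z$ be a nearest cell of $\partial$, and put $R=|y-z|$. The ball of radius $R-2$ about $y$, which is empty if $R<2$, lies wholly inside or wholly outside $\tilde W$.

Suppose first that $y\notin\tilde W$. Then $\epsilon_y=\epsilon_z$, and $\tilde G=G_{(\epsilon_z)}$ on this ball. For a tree $j$ of $y$ put $t=t_j(G_{(\epsilon_z)})$ and $\tilde t=t_j(\tilde G)$. By (A·3) and (A·4),

$$
|\tilde t-t|\le Ce^{-cR^2}\eta_z,\qquad|\tilde t-1|\le Ce^{CR}\eta_z.
$$

We also need a lower bound for $t$. By (4·1), under $G_{(\epsilon_z)}$ some tree $j'$ of $y$ has

$$
\log t_{j'}\ge-1-C(1+R)^2n^{-1}\log n.
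$$

Since $k(x_{j'}-s)\le Ck(x_j-s)^{1/2}e^{-c\|x_j-s\|^2}$, the Cauchy–Schwarz inequality and (A·3) give $t_{j'}^2\le Ce^{CR}t$. For large $n$ it follows that $|\tilde t-t|/t\le Ce^{-cR^2}\eta_z\le\frac12$. By convexity,

$$
\phi(\tilde t)-\phi(t)\le|\tilde t-1|\,|\tilde t-t|/\tilde t\le Ce^{-cR^2}\eta_z^2.
$$

Sum over the at most $Cn$ trees of $y$. The pattern and $U$ are periodic, so $H_y(\tilde G)$ exceeds the original energy of the cell placed at $y$ by at most $Ce^{-cR^2}(1+\bar H_z)$.

Now suppose that $y\in\tilde W$. Then $\tau_y=\tau_z$, and the ball consists of fillings of that sign. Hence $|\tilde t-1|\le Cn^{-1/2}+Ce^{-cR^2}\eta_z$ for every tree of $y$, and

$$
H_y(\tilde G)\le C+Ce^{-cR^2}(1+\bar H_z).
$$

If $\partial$ is empty, the whole torus is filled with one sign and the last term is absent.

Summing over $y$ and using (A·2), we obtain

$$
H(\tilde G)\le H(G)-H_W(G)+C\Xi. \tag{A·5}
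$$

*Step* 4: *The energy removed.* A shortest path from a cell of $W$ to a cell outside $W$ meets $\partial$. Therefore $\sum_{y\in W}\bar H_y\le CH_W+C\sum_{z\in\partial}\bar H_z$. By Lemma 3 there is a constant $c_1>0$ with

$$
\tfrac12H_W\ge c_1\sum_{y\in W}\ell_y-C\Xi. \tag{A·6}
$$

Let $K_1$ count the blocks of $\mathcal W$ that contain no mixed pair. Each lies in a heavy square, and that square is contained in $\mathcal W$. Select disjoint squares from among these greedily, largest first. Their threefold enlargements cover all $K_1$ blocks, so

$$
H_{\mathcal W}\ge K_1(\log n)/9. \tag{A·7}
$$

With $Y$ as in Lemma 4, define

$$
\Psi=n^{-K_1/36}\prod_{\text{pairs in }W}Y,
$$

which depends only on the restriction of $G$ to $W$. Since $H_W\ge H_{\mathcal W}$, (A·5)–(A·7) give, for every permitted filling,

$$
\exp\{-H(G)+\tfrac14H_{\mathcal W}(G)\}\le e^{C\Xi}\,\Psi\,e^{-H(\tilde G)}. \tag{A·8}
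$$

*Step* 5: *Integration.* For a fixed plan, Step 2 defines a map on all fields and all fillings. If $G$ and the filling are drawn independently from $P_0$, then $\tilde G$ has law $P_0$ and is independent of $\Psi$. The permitted fillings have probability at least $(cn^{-3})^{|W|}$.

Integrate (A·8) and divide by $E_0(e^{-H})$. The plan contributes at most $e^{C\Xi}(Cn^3)^{|W|}E_0(\Psi)$ to the required expectation.

Now $n^{-K_1/36}$ is at most the product, over blocks of $\mathcal W$, of $n^{-1/36}$ plus the number of mixed pairs in the block. Expanding this product and applying Lemma 4 to the independent pairs gives

$$
E_0(\Psi)\le(Cn^{-3/2}\log n)^{2|W|}\,(n^{-1/36}+2b^2n^{-1/2}\log n)^K.
$$

The factors $n^{\pm3|W|}$ cancel. Summing over plans, we obtain for large $n$ the bound

$$
\big\{64\,b\,(C\log n)^{18b^2}\,n^{C/b-1/36}\big\}^K.
$$

Choose $b$ with $C/b\le1/200$. As $1/36-1/200>1/50$, the lemma follows for sufficiently large $n$. □

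*Proof of Theorem 1.* All probabilities below are posterior probabilities. Put $\delta=n^{-1/50}$. Call a contour $\mathcal C$ *short* if it has fewer than $M$ blocks, and *long* otherwise. A short contour lies in a square $Q(\mathcal C)$ of $|\mathcal C|\times|\mathcal C|$ blocks.

Each elementary four-cycle of cells contains an even number of broken edges of a short contour $\mathcal C$, since all its broken edges belong to one contour. A row and a column avoiding $Q(\mathcal C)$ contain none. These cycles generate all cycles of the toroidal lattice modulo two. Hence $\mathcal C$ is removable, with a function $\epsilon^{\mathcal C}$ equal to one outside $Q(\mathcal C)$.

Taking products shows that every union of short contours is removable. The function $\sigma\prod_{\mathcal C\text{ short}}\epsilon^{\mathcal C}$ shows that the union of all long contours is removable. If there is no long contour this function is a constant $S'$, and $\sigma_z=S'$ outside the squares $Q(\mathcal C)$.

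At most $64^l$ connected sets of $l$ blocks contain a given block. By Lemma 6, the probability that a long contour exists is at most

$$
\exp\Big\{M^2\sum_{l\ge M}(64\delta)^l\Big\}-1\le(C\delta)^M. \tag{A·9}
$$

The probability that a given cell lies in some $Q(\mathcal C)$ is at most

$$
\sum_{l\ge1}4l^2(64\delta)^l\le C\delta. \tag{A·10}
$$

Let $\Sigma$ be the sum of $|\mathcal C|^2$ over short contours. Then $E(\Sigma)\le C\delta M^2$. Expanding $e^{\Sigma/M}$ as a product over contours and applying Lemma 6 to their unions also gives

$$
E(e^{\Sigma/M})\le\exp\Big\{M^2\sum_{l<M}(e^{l^2/M}-1)(64\delta)^l\Big\}\le e^{C\delta M},
$$

because $e^{l^2/M}-1\le l^2e^l/M$. Thus

$$
\mathrm{pr}(\Sigma\ge M^2/4)\le\min(C\delta,e^{-M/5}). \tag{A·11}
$$

Let $S$ be the sign of $\bar\sigma$, with ties decided by the sign of $\sum_a\chi(a)m_a$ over the torus. A unit translation preserves the posterior and reverses $S$, so its two values are equally probable. If there is no long contour and $\Sigma<M^2/4$, then $S'\bar\sigma>\frac12$ and $S=S'$. Therefore (A·9) and (A·11) prove (ii).

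For (i), let $x$ lie in cell $z$. By (A·9)–(A·11), with probability at least $1-C\delta$ this cell is good and $\sigma_z=S$. On that event Lemma 5 and (A·4) give

$$
|(k*G)(x)-\lambda^S(x)|^2\le Cn^{-1}\log n.
$$

Retaining the exponential factor of Lemma 6 in the sums (A·9) and (A·10) shows that $E(e^{H_y/4};\ y\text{ is not good})\le C\delta$ for every cell $y$. Good cells have $H_y\le\log n$. By Lemma 3 the fourth moments of $G(y)$, and hence of $(k*G)(x)$, are uniformly bounded. The Cauchy–Schwarz inequality now bounds the contribution of the exceptional event to the mean squared error by $C\delta^{1/2}=Cn^{-1/100}$. Since $\Lambda/n=D_*(k*G)/(\beta+1)$, this proves (i). □
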